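# ON GLOBAL RANDOM RESHUFFLING OVER NETWORKS: HOW MUCH COMMUNICATION DOES THE AVERAGE ITERATE NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study distributed random reshuffling (RR) with $n$ agents, $m$ steps per epoch and $T$ epochs, when the whole dataset is reshuffled and dealt out again in every epoch. For smooth, strongly convex components with Lipschitz Hessians, we determine the worst-case mean squared error of the average iterate for every symmetric gossip matrix and every budget of $R\le mT$ gossip rounds. Suppose $mT$ is at least $n$ and at least a logarithmic multiple of the condition number. With the best constant step-size, the error is $(n_RmT)^{-2}+(mnT^3)^{-1}$ up to logarithms and problem constants, where $n_R\in[1,n]$ is an explicit spectral quantity. On a connected network, a number of rounds independent of $T$ therefore suffices to match centralized RR. For $T\le m/n$, one final average suffices. For $m/n\le T\le n/2$ and dimension at least logarithmic in $mn$, that final average is minimax optimal, up to logarithms, among all algorithms that communicate only at the end. For nonconvex components with Lipschitz Hessians and bounded gradient deviations, we prove a rate on connected networks whose leading term, $(mnT)^{-2/3}$, is network independent.

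**Index Terms**— distributed optimization, random reshuffling, network independence, one-shot averaging, lower bounds

## 1. INTRODUCTION

Suppose that $n\ge2$ agents want to minimize an average of $N=mn$ losses, with $m\ge2$:

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1N\sum_{j=1}^N f_j(x). \tag{1}$$

Each agent keeps its own model, processes one sample per step, and may average with its neighbors. An epoch has $m$ steps, so $T$ epochs have $K=mT$ steps.

On strongly convex problems, stochastic gradient descent (SGD) with replacement has squared error of order $1/(NT)$. Random reshuffling (RR) visits every sample once per epoch and achieves $\tilde{\mathcal O}(1/(NT^2))$ [1]. With a Lipschitz Hessian, serial RR achieves $\tilde{\mathcal O}(1/(NT)^2+1/(NT^3))$ [2], which matches the lower bound in [3].

The decentralized methods D-RR [4] and GT-RR [5] keep the $T^{-2}$ rate, and Sharma, Li and Joshi [6] showed that they also speed up with $n$. All these bounds depend on the network in the leading term. The experiments in [6] suggest that more is true. There, the *average* iterate follows centralized RR (C-RR) on different topologies, although the individual iterates do not. RR also keeps its advantage over SGD when communication is infrequent. This leads to two questions, the first of which is posed in [6].

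1. Can a decentralized RR method be asymptotically network independent?
2. How much communication does it need in order to match C-RR?

Fixed local datasets create obstacles to both. If each agent's samples are identical, D-RR is decentralized gradient descent, whose average has a network-dependent bias of first order in the step-size [7]. For smooth losses, local RR with a server needs about $n$ rounds *per epoch* to reach $1/(NT^2)$, even when the local objectives coincide [8].

We answer both questions for *global* reshuffling, in which one permutation of all $N$ samples is dealt to the agents in each epoch. This is how PyTorch's distributed sampler works. It requires that agents can read the samples dealt to them, so it differs from the fixed-data model of [4, 5, 6].

**Table 1:** Rates after $T$ epochs. $\mathcal O_\lambda$ hides network factors in the leading term. The first two rows use fixed local data and no Hessian regularity. The last three use global reshuffling and Lipschitz Hessians, and concern the average iterate.

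| Work | Strongly convex | Nonconvex (leading term) |
|---|---|---|
| [4, 5] | $\mathcal O_\lambda\big(\frac1{mT^2}\big)$ | $\mathcal O_\lambda\big((mT^2)^{-1/3}\big)$ |
| [6] | $\mathcal O_\lambda\big(\frac{1/n+1/m}{mT^2}\big)$ | $\mathcal O_\lambda\big((mnT^2)^{-1/3}+(mT)^{-2/3}\big)$ |
| Here, gossip at every step, large $T$ | $\tilde\Theta\big(\frac1{(mnT)^2}+\frac1{mnT^3}\big)$ | $\mathcal O\big((mnT)^{-2/3}\big)$ |
| Here, $R$ rounds in total | $\tilde\Theta\big(\frac1{(n_RmT)^2}+\frac1{mnT^3}\big)$ | see Theorem 5 |
| Here, final average only | $\tilde\Theta\big(\frac1{(mT)^2}+\frac1{mnT^3}\big)$ | not covered |

### Contributions

Our main tool compares the average iterate with the centralized iterate *on the same minibatches* (Theorem 1). After conditioning on all minibatches, the only randomness left is which agent receives which sample. Under this randomness, the first-order effect of disagreement is a martingale difference. The dependence created by sampling without replacement therefore plays no part in the comparison.

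For strongly convex components with Lipschitz Hessians, this gives the rates in Table 1 (Theorem 2). We show that no constant step-size in the range considered, and no placement of the gossip rounds, improves them beyond logarithms (Theorem 3). We also prove a lower bound for all algorithms whose agents work in isolated groups (Theorem 4). Theorem 5 treats nonconvex losses.

Several ingredients have precedents under sampling with replacement. The average of local SGD behaves like centralized SGD on quadratics [9], and third-order smoothness controls its bias [10, 11]. One-shot averaging, or about $n$ rounds, can reach the SGD rate $1/(nK)$ [12, 13]. Our target is as small as the *square* of that rate, so the cancellation of noise over each epoch must be preserved. Full-spectrum measures of a network appear in [14, 15], and $n_R$ is a variant of the effective number of neighbors in [14]. Global shuffling with a server was analyzed in [16], and coordinated local shuffles in [8].

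## 2. ALGORITHM AND THEORETICAL RESULTS

Algorithm 1 uses the D-RR update with a shared permutation. A step with $W_k=I$ involves no communication. The final average is not counted as a gossip round.

> **Algorithm 1** Global Random Reshuffling over a network
>
> **Input:** common initial point $x_i^0=x^0$, step-size $\alpha$, matrices $W_0,\dots,W_{K-1}$
>
> For each epoch $t=0,\dots,T-1$, draw a fresh uniform permutation $\pi_t$ of $[N]$ from a shared seed. For $k=tm,\dots,tm+m-1$, every agent $i$ does the following:
>
> 1. Read sample $j(i,k)=\pi_t((k-tm)n+i)$.
> 2. Set $x_i^{k+1/2}=x_i^k-\alpha\nabla f_{j(i,k)}(x_i^k)$.
> 3. Set $x_i^{k+1}=\sum_l[W_k]_{il}\,x_l^{k+1/2}$.
>
> **Output:** $\bar x^K$, where $\bar x^k=\frac1n\sum_ix_i^k$

Let $B_k$ be the unordered batch of the $n$ samples used at step $k$, and let $f_{B_k}$ be their average loss. The centralized iterate on these batches is

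$$y^{k+1}=y^k-\alpha\nabla f_{B_k}(y^k),\qquad y^0=x^0. \tag{2}$$

We call a sequence of batches *randomly dealt* if, given all the batches, their assignments to the agents are independent and uniform. Algorithm 1 has this property, and for it (2) is C-RR.

### 2.1. Assumptions

**Assumption 1 (Mixing).** The matrices $W_k$ are deterministic, nonnegative and doubly stochastic.

Connectivity is not assumed. Put $J=\mathbf 1\mathbf 1^\top/n$ and $\Psi_{k,s}=W_{k-1}\cdots W_s-J$. The network enters our bounds through

$$G_k(\gamma)=\frac1n\sum_{s<k}(1-\gamma)^{2(k-1-s)}\|\Psi_{k,s}\|_F^2,\qquad G(\gamma)=\max_{k\le K}G_k(\gamma).$$

For a fixed matrix $W$, we write $\lambda=\|W-J\|_2$ and call the network connected if $\lambda<1$.

**Assumption 2 (Smoothness).** Each $f_j$ is twice continuously differentiable. For some $\nu\in[0,1]$ and all $x,y$,

$$\|\nabla^2f_j(x)\|\le L,\qquad\|\nabla^2f_j(x)-\nabla^2f_j(y)\|\le\rho\|x-y\|^\nu.$$

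The case $\nu=1$ means Lipschitz Hessians and includes both losses tested in [6]. For $\nu=0$, the second condition holds automatically with $\rho=2L$.

**Assumption 3 (Strong Convexity).** Each $f_j$ is $\mu$-strongly convex.

Under Assumption 3, let $x^*$ minimize $f$, let $\kappa=L/\mu$, and set

$$D=\max\{\|x^0-x^*\|,\ \max_j\|\nabla f_j(x^*)\|/\mu\}.$$

For $\alpha\le1/L$, a gradient step is a $(1-\alpha\mu)$-contraction and moves $x^*$ by at most $\alpha\mu D$. All iterates therefore stay within distance $D$ of $x^*$. We let $\sigma\le LD$ be the largest value of $\|\nabla f_j-\nabla f\|$ on this ball. In the nonconvex case, we use the following assumption instead.

**Assumption 4 (Bounded Deviations).** $\Delta=f(x^0)-\inf f$ is finite, and $\|\nabla f_j(x)-\nabla f(x)\|\le\sigma$ for all $j$ and $x$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The notation $\tilde{\mathcal O}$ also hides powers of $\log(NT)$ and constants that depend only on $L,\mu,\rho,D$.

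### 2.2. Convergence Results

**Theorem 1 (Comparison with the Centralized Iterate).** *Let Assumptions 1–3 hold, let $\alpha\le1/L$, and put $V=\kappa^2\alpha^2\sigma^2G(\alpha\mu)$. For any randomly dealt sequence of batches and all $k\le K$,*

$$\mathbb E\|\bar x^k-y^k\|^2\lesssim\frac{\alpha L^2}{\mu n}V+\frac{\rho^2}{\mu^2}V^{1+\nu}. \tag{3}$$

*If the components are quadratic, then also $\mathbb E\bar x^k=\mathbb Ey^k$. Both statements hold conditionally on the batches.*

**Remark 1.** Suppose a connected $W$ is applied every $C$ steps. Then $G\le C/(1-\lambda^2)$, so the right side of (3) is $\mathcal O(\alpha^3+\alpha^{2+2\nu})$. For $\nu>0$, this is of smaller order than the $\alpha^2$ error floor of C-RR. The average iterate thus has the same leading error as C-RR, including its constant. Individual iterates behave differently: by (10) below, their disagreement can be as large as $\alpha^2G_k(\alpha)$.

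Theorem 1 rests on the next lemma. Let $\mathcal F_k$ be generated by *all* batches, past and future, and by the assignments made before step $k$. Let $\delta_k^2=\frac1n\sum_i\|x_i^k-\bar x^k\|^2$.

**Lemma 2.1.** *Under Assumptions 1 and 2 and random dealing,*

$$\bar x^{k+1}=\bar x^k-\alpha\big(\nabla f_{B_k}(\bar x^k)+M_k+r_k\big),$$

*where $r_k$ is $\mathcal F_k$-measurable and*

$$\mathbb E[M_k\mid\mathcal F_k]=0,\qquad\mathbb E[\|M_k\|^2\mid\mathcal F_k]\le\frac{L^2\delta_k^2}{n-1},\qquad\|r_k\|\le\rho\,\delta_k^{1+\nu}.$$

**Remark 2.** Theorem 1 allows any batch sequence, including a cyclic one. It also covers private datasets if the models move instead. Dealing a batch at random is equivalent to sending the models to the data owners along a uniform permutation, as in daisy-chaining [17]. That variant needs links between all pairs of agents.

Now let $W$ be symmetric and stochastic, with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n$. For an integer budget $0\le R\le K$, define

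$$n_R=n\Big/\sum_{l=1}^n\frac1{1+R(1-\lambda_l^2)}\ \in[1,n]. \tag{4}$$

Always $n_0=1$. For $W=J$, we have $n_R\asymp\min\{n,1+R\}$. For the lazy random walk on a ring, $n_R\asymp\min\{n,\sqrt{1+R}\}$.

**Theorem 2 (Strongly Convex Case).** *Let Assumptions 2 and 3 hold and let $K\ge4\kappa\log(NT)$. Run Algorithm 1 with $\alpha=4\log(NT)/(\mu K)$. Apply $W$ at every $\lceil K/R\rceil$-th step (never if $R=0$), and $I$ otherwise. Then*

$$\mathbb E\|\bar x^K-x^*\|^2=\tilde{\mathcal O}\left(\frac1{(n_RmT)^{1+\nu}}+\frac1{mnT^3}\right). \tag{5}$$

For the lower bounds, let $\mathcal P_\nu$ be the class of problems satisfying Assumptions 2 and 3 with $\mu=\frac12$, $L=2$ and $\rho=1$, and with $\|x^0-x^*\|\le1$ and $\max_j\|\nabla f_j(x^*)\|\le1$.

**Theorem 3 (Matching Lower Bound).** *Let $K\ge n$ and let $W$ be any symmetric stochastic matrix. Run Algorithm 1 with any constant $\alpha\in(0,1/L]$, using $W$ at any fixed set of at most $R$ steps and $I$ elsewhere. Then some one-dimensional problem in $\mathcal P_1$ has*

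$$\mathbb E\|\bar x^K-x^*\|^2\gtrsim\frac1{(n_RmT)^2}+\frac1{mnT^3}.$$

**Remark 3.** C-RR is the case $W=J$, $R=K$. Take $\nu=1$ and the conditions of both theorems. Up to logarithms, Algorithm 1 then matches the worst-case error of C-RR if and only if

$$n_R\gtrsim\min\{n,\sqrt{nT/m}\}.$$

- If $T\le m/n$, no communication is needed before the final average.
- In general, about $\min\{n,\sqrt{nT/m}\}$ exact averaging rounds are necessary and sufficient. On the ring, the number is $\min\{n^2,nT/m\}$.
- On any connected network, $R\ge\sum_{l\ge2}(1-\lambda_l^2)^{-1}$ gives $n_R\ge n/2$, however large $T$ is. With gossip at every step, this sum also bounds the network's transient time in steps.

With $R=0$, each agent alone has worst-case error of order at least $1/(mT)$, while their average converges as $T^{-2}$. If also $m\ge n$, the average already achieves the benchmark $\tilde{\mathcal O}(1/(mnT^2))$ of [6].

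Theorem 3 concerns Algorithm 1 only. Without communication, its first term is a barrier for every method, as long as no agent can read half of the data.

**Theorem 4 (Lower Bound for All Algorithms).** *Split the agents into groups of size at most $b$. Each agent makes $K$ adaptive queries, and each query returns the value and all derivatives of one component at one point. Agents communicate freely within a group, and different groups share only a random seed. The output $\hat x$ is any function of the seed and all the answers. If $bK\le N/2$ and $d\ge c_1\log N$, where $c_1$ is an absolute constant, then some problem in $\mathcal P_\nu$ has*

$$\mathbb E\|\hat x-x^*\|^2\gtrsim(bK)^{-1-\nu}.$$

**Remark 4.** Take $b=1$ and $m/n\le T\le n/2$, with $K$ as in Theorem 2 and $d$ as in Theorem 4. The first term of (5) then dominates at $R=0$. So Algorithm 1 is minimax optimal up to logarithms, for every $\nu\in[0,1]$, among algorithms that communicate only at the end. At $\nu=0$, the bound is the single-agent rate $1/K$. Hessian regularity therefore cannot be dropped.

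**Theorem 5 (Nonconvex Case).** *Let Assumptions 1, 2 and 4 hold. Put $\tau=\max_{k\le K}\sum_{s<k}\|\Psi_{k,s}\|_2$ and $V_0=\alpha^2\sigma^2G(0)$. There is an absolute constant $c_0>0$ such that, if $\alpha L\max\{m,\tau\}\le c_0$, Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{tm})\|^2\lesssim\frac{\Delta}{\alpha K}+F+\frac{\alpha L^3}{n}V_0+\rho^2V_0^{1+\nu},$$

*where the network-free term is*

$$F=\frac{\alpha^2L^2\sigma^2}{n^2}+\frac{\alpha^3m^2L^3\sigma^2}{n}+\rho^2\Big(\frac{\alpha^2m\sigma^2}{n}\Big)^{1+\nu}. \tag{6}$$

**Remark 5.** If a connected $W$ is applied every $C$ steps, then $G(0)\le\tau\le C/(1-\lambda)$. Let $\nu>0$ and $\alpha=(\Delta n^2/(L^2\sigma^2K))^{1/3}$. As $T\to\infty$, the bound becomes

$$\mathcal O\Big(\Big(\frac{L\Delta\sigma}{mnT}\Big)^{2/3}\Big)+o(T^{-2/3}),$$

with an absolute constant in the first term. This is the network independence suggested in [6, Remark 4], proved here for global reshuffling.

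## 3. PROOFS

We stack the agents' vectors as rows of a matrix $X^k$ and write $\|X\|_n^2=\|X\|_F^2/n$. Doubly stochastic matrices do not increase this norm. For random vectors, $\|\cdot\|_{L^p}$ denotes $(\mathbb E\|\cdot\|^p)^{1/p}$. Throughout, $\eta=\alpha m$.

### 3.1. Random Dealing

We use Hoeffding's variance formula [18], applied to each coordinate. Let $\pi$ be a uniform permutation of $[p]$ and let $S=\sum_ia_{i\pi(i)}$. Then

$$\mathbb E\|S-\mathbb ES\|^2=\frac1{p-1}\sum_{i,j}\|\tilde a_{ij}\|^2\le\frac1{p-1}\sum_{i,j}\|a_{ij}\|^2, \tag{7}$$

where $\tilde a$ is the array $a$ with its rows and columns centered.

*Proof of Lemma 2.1.* Condition on $\mathcal F_k$. For $i\in[n]$ and $j\in B_k$, put

$$a_{ij}=\tfrac1n\big(\nabla f_j(x_i^k)-\nabla f_j(\bar x^k)\big),\qquad S=\sum_ia_{i,j(i,k)}.$$

Mixing preserves the average, and each sample of $B_k$ is used once. Hence $\bar x^{k+1}=\bar x^k-\alpha(\nabla f_{B_k}(\bar x^k)+S)$.

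Let $r_k=\mathbb E[S\mid\mathcal F_k]$ and $M_k=S-r_k$. Since $\sum_{i,j}\|a_{ij}\|^2\le L^2\delta_k^2$, the variance bound follows from (7). The vectors $x_i^k-\bar x^k$ sum to zero, so

$$r_k=\frac1n\sum_i\Big(\nabla f_{B_k}(x_i^k)-\nabla f_{B_k}(\bar x^k)-\nabla^2f_{B_k}(\bar x^k)(x_i^k-\bar x^k)\Big).$$

Assumption 2 and Jensen's inequality give $\|r_k\|\le\rho\delta_k^{1+\nu}$. ∎

**Lemma 3.1.** *Let $z^s$ be $\mathcal F_s$-measurable points at which $\|\nabla f_j-\nabla f\|\le\sigma$ for all $j$. Let $\Xi^s$ have rows $\nabla f_{j(i,s)}(z^s)-\nabla f_{B_s}(z^s)$. For deterministic $n\times n$ matrices $A_s$,*

$$\Big(\mathbb E\Big\|\sum_sA_s\Xi^s\Big\|_F^4\Big)^{1/2}\lesssim\sigma^2\sum_s\|A_s\|_F^2.$$

*Proof.* Fix $s$. Let $a_i$ be the columns of $A_s$ and $\xi_i$ the rows of $\Xi^s$. The $\xi_i$ sum to zero and have norm at most $2\sigma$. Starting from $\mathcal F_s$, reveal the assignments one agent at a time. The Doob martingale of $A_s\Xi^s$ starts at zero, and its $i$-th increment, for $i<n$, is

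$$(a_i-\bar a_{>i})\big(\xi_i-\mathbb E[\xi_i\mid\text{past}]\big)^\top,$$

where $\bar a_{>i}$ is the mean of $a_{i+1},\dots,a_n$. This increment has norm at most $4\sigma\|a_i-\bar a_{>i}\|$. The identity

$$\sum_{i<n}\frac{n-i}{n-i+1}\|a_i-\bar a_{>i}\|^2=\sum_i\|a_i-\bar a\|^2,$$

where $\bar a$ is the mean of all the $a_i$, shows that the squared increments sum to at most $32\sigma^2\|A_s\|_F^2$.

Concatenate these martingales over $s$. By Burkholder's inequality [19], a Hilbert-space martingale with increments $d_l$ has $L^4$ norm at most $3\|(\sum_l\|d_l\|^2)^{1/2}\|_{L^4}$. The claim follows. ∎

### 3.2. Proof of Theorem 1

Condition on the batches. Let $Z^k$ have rows $x_i^k-y^k$, and define $\Xi^k$ as in Lemma 3.1 with $z^k=y^k$. Then

$$Z^{k+1}=W_k\big(Z^k-\alpha\mathcal A_kZ^k-\alpha\Xi^k\big),$$

where $\mathcal A_k$ multiplies each row by an averaged Hessian with spectrum in $[\mu,L]$. Compare $Z^k$ with the linear process

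$$U^{k+1}=W_k\big((1-\alpha\mu)U^k-\alpha\Xi^k\big),\qquad U^0=0.$$

Since $J\Xi^s=0$, we have $U^k=-\alpha\sum_{s<k}(1-\alpha\mu)^{k-1-s}\Psi_{k,s}\Xi^s$. Lemma 3.1 gives $(\mathbb E\|U^k\|_n^4)^{1/2}\lesssim\alpha^2\sigma^2G(\alpha\mu)$. Subtracting the two recursions gives

$$\|Z^{k+1}-U^{k+1}\|_n\le(1-\alpha\mu)\|Z^k-U^k\|_n+\alpha(L-\mu)\|U^k\|_n.$$

By Minkowski's inequality, $(\mathbb E\|Z^k\|_n^4)^{1/4}\le\kappa\max_s(\mathbb E\|U^s\|_n^4)^{1/4}$. As $\delta_k\le\|Z^k\|_n$, we obtain $\mathbb E\delta_k^2\lesssim V$ and $\mathbb E\delta_k^{2+2\nu}\lesssim V^{1+\nu}$.

Let $e^k=\bar x^k-y^k$. Lemma 2.1 and the contraction of the gradient step on $f_{B_k}$ give

$$\begin{aligned}\mathbb E[\|e^{k+1}\|^2\mid\mathcal F_k]&\le\big((1-\alpha\mu)\|e^k\|+\alpha\|r_k\|\big)^2+\frac{\alpha^2L^2\delta_k^2}{n-1}\\&\le(1-\alpha\mu)\|e^k\|^2+\frac{\alpha\rho^2}{\mu}\delta_k^{2+2\nu}+\frac{\alpha^2L^2\delta_k^2}{n-1}.\end{aligned}$$

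Iterating from $e^0=0$ proves (3). For quadratics, $r_k=0$, so $\mathbb Ee^{k+1}=(I-\alpha\nabla^2f_{B_k})\mathbb Ee^k=0$ by induction. ∎

### 3.3. Proof of Theorem 2

We first analyze one epoch of C-RR. This is a minibatch version of the expansion in [2]. Put $u=\alpha\sigma\sqrt{m/n}$. For a random vector $h$, define

$$\mathcal D(h)=\|\mathbb Eh\|^2+\eta L\,\mathbb E\|h\|^2.$$

Fix $x$ and let $g=\nabla f(x)$. If $\eta L\le\frac14$, smoothness and Young's inequality give

$$\mathbb Ef\big(x-\eta(g+h)\big)\le f(x)-\frac\eta2\|g\|^2+\eta\,\mathcal D(h). \tag{8}$$

**Lemma 3.2.** *Let Assumption 2 hold, let $\eta L\le\frac12$, and suppose $\|\nabla f_j(x)-g\|\le\sigma$ for all $j$. One epoch of C-RR from $x$ ends at $x-\eta(g+h)$, where $\mathcal D(h)\lesssim\eta^2L^2\|g\|^2+F$ and $F$ is given by (6).*

*Proof.* Let $S_k=\alpha\sum_{l<k}(\nabla f_{B_l}(x)-g)$. Sampling without replacement gives $S_m=0$ and $\mathbb E\|S_k\|^2\le u^2$. With $q_k=\nabla f_{B_k}(y^k)-\nabla f_{B_k}(x)$,

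$$y^k=x-S_k-\alpha kg-\alpha\sum_{l<k}q_l,\qquad h=\frac1m\sum_{k<m}q_k.$$

Since $\|q_k\|\le L\|y^k-x\|$ and $\eta L\le\frac12$, it follows that

$$\|q_k\|_{L^2}\le2L(\eta\|g\|+u),\qquad\|y^k-x+S_k\|_{L^2}\le2\eta\|g\|+2\eta Lu.$$

Replace $y^k$ by $x-S_k$ in $q_k$, and then expand at $x$:

$$\|\mathbb Eq_k\|\le\|\mathbb E[\nabla^2f_{B_k}(x)S_k]\|+\rho u^{1+\nu}+2\eta L\|g\|+2\eta L^2u.$$

Given that one position of the permutation holds $j$, the centered gradient at any other position has mean $-(\nabla f_j(x)-g)/(N-1)$. The first term is therefore at most $\alpha kL\sigma/(N-1)\le\alpha L\sigma/n$.

Averaging over $k$ bounds both $\|\mathbb Eh\|$ and $\|h\|_{L^2}$. The claim follows because $F=(\alpha L\sigma/n)^2+\eta L^3u^2+\rho^2u^{2+2\nu}$. ∎

Next we show that, for every $\alpha\le1/L$,

$$\mathbb E\|y^K-x^*\|^2\lesssim\kappa D^2e^{-\alpha\mu K/2}+F/\mu^2. \tag{9}$$

Suppose first that $\eta L$ is below a small absolute constant. Then (8), Lemma 3.2 and $\|g\|^2\ge2\mu(f(x)-f(x^*))$ show that each epoch multiplies the expected objective gap by at most $1-\eta\mu/2$ and adds $\mathcal O(\eta F)$. This gives (9).

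Otherwise, we use the shifted optimum of [1]. Let $S_k^*=\alpha\sum_{l<k}\nabla f_{B_l}(x^*)$, which vanishes at the end of each epoch and has $L^2$ norm at most $u$. The vector $v^k=y^k-x^*+S_k^*$ satisfies

$$\|v^{k+1}\|\le(1-\alpha\mu)\|v^k\|+\alpha L\|S_k^*\|.$$

Hence $\|y^K-x^*\|_{L^2}\le De^{-\alpha\mu K}+\kappa u$. As $\eta L\gtrsim1$, we have $\kappa^2u^2\lesssim F/\mu^2$, so (9) holds again.

With the stated step-size, (9) is

$$\tilde{\mathcal O}\big((nK)^{-2}+(NT^3)^{-1}+(NT^2)^{-1-\nu}\big),$$

which is within the bound (5).

It remains to bound the network term. For $R\ge1$, let $C=\lceil K/R\rceil\le2K/R$. Any $p$ consecutive steps contain at least $\lfloor p/C\rfloor$ rounds, so

$$G(\alpha\mu)\le\frac1n\sum_{l\ge2}\min\Big\{K,\frac C{1-\lambda_l^2}\Big\}\le\frac{3K}{n_R}.$$

The final bound also holds for $R=0$. Thus $V=\tilde{\mathcal O}(1/(n_RK))$, and (3) is $\tilde{\mathcal O}((n_RK)^{-1-\nu})$. Combining this with (9) proves (5). ∎

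### 3.4. Proof of Theorem 3

Steps 1 and 2 adapt the quadratic examples of [3]. Step 3 uses a bias caused by the third derivative, as in [11]. It suffices to obtain each term of the bound on a separate instance.

If $\alpha<1/K$, take $f_j(x)=x^2/2$ and $x^0=1$. The error is $(1-\alpha)^{2K}\ge1/16$.

From now on, $1/K\le\alpha\le\frac12$, so $\eta\ge1/T$ and $(1-\alpha)^{1/\alpha}\ge\frac14$. All instances below have $x^0=x^*=0$. Choose signs $\epsilon_j=\pm1$ with sum zero, setting one of them to zero if $N$ is odd. Then $\sum_j\epsilon_j^2\ge N-1$. By (7), for any weights $w_p$ on the $N$ positions of an epoch, with mean $\bar w$,

$$\mathbb E\Big(\sum_pw_p\epsilon_{\pi(p)}\Big)^2\ge\sum_p(w_p-\bar w)^2. \tag{$*$}$$

Such sums have mean zero and are independent across epochs.

*Step 1: the term $1/(NT^3)$.* Take $f_j'(x)=x+\epsilon_j$. With $w_k=(1-\alpha)^k$ for $k<m$, inequality $(*)$ gives

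$$\mathbb E(\bar x^K)^2\ge\frac{\alpha^2}n\sum_{t<T}(1-\alpha)^{2mt}\sum_{k<m}(w_k-\bar w)^2.$$

Let $p=\min\{m,\lfloor1/\alpha\rfloor\}\ge2$. The first $p$ weights decrease by at least $\alpha/4$ at each step, so the inner sum is $\gtrsim\alpha^2p^3$.

If $\eta\le1$, then $p=m$ and the outer sum is $\gtrsim1/\eta$, so the error is $\gtrsim\eta^3/N$. If $\eta>1$, the term $t=0$ gives error $\gtrsim\alpha/n\ge1/N$. Both bounds are $\gtrsim1/(NT^3)$.

For later use, denote the stacked iterates of this instance by $Y^k$. Each row of $\Psi_{k,s}$ sums to zero, so $(*)$ also gives

$$\mathbb E\|Y^k\|_n^2\ge\mathbb E\|(I-J)Y^k\|_n^2\ge\alpha^2G_k(\alpha). \tag{10}$$

*Step 2: some instance has error $\gtrsim\alpha^2/n^2=\eta^2/N^2$.* If $\eta>1/(32N)$, Step 1 already shows this. Otherwise, take $f_j'(x)=(1+\epsilon_j/2)x+\epsilon_j$. By Theorem 1, $\mathbb E\bar x^K=\mathbb Ey^K$.

Let $\bar\epsilon_k$ be the mean sign in $B_k$ and let $H_k=1+\bar\epsilon_k/2$. One epoch maps $y$ to $a_1y+a_0$, where $a_1\ge1-\frac32\eta$ and

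$$a_0=-\alpha\sum_{k<m}\bar\epsilon_k\prod_{k<l<m}(1-\alpha H_l)\le\alpha^2\sum_{k<l<m}\bar\epsilon_kH_l+2\eta^3.$$

Here we expanded the product to first order and used $\sum_k\bar\epsilon_k=0$. Since $\mathbb E\bar\epsilon_k=0$ and $\mathbb E\bar\epsilon_k\bar\epsilon_l\le-1/N$ for $k\ne l$,

$$\mathbb Ea_0\le-\frac{\eta^2}{8N}+2\eta^3\le-\frac{\eta^2}{16N}.$$

The epochs are independent, so $|\mathbb Ey^K|=|\mathbb Ea_0|\sum_{t<T}(\mathbb Ea_1)^t\gtrsim\eta/N$.

*Step 3: the network term.* Write $1/n_R=1/n+\vartheta$, where

$$\vartheta=\frac1n\sum_{l\ge2}\frac1{1+R\gamma_l},\qquad\gamma_l=1-\lambda_l^2.$$

Step 2 gives error $\gtrsim(nK)^{-2}$. If $\vartheta<8\alpha$, it also gives error $\gtrsim(\vartheta/K)^2$, because $K\ge n$. We may therefore assume $\vartheta\ge8\alpha$.

Take $f_j'(x)=x+\psi(x)+\epsilon_j$, where $\psi(x)=x^2/16$ on $[-2,2]$ and $\psi$ continues along its tangents outside. This problem is in $\mathcal P_1$, and its iterates $X^k$ have entries in $[-2,2]$. Put $\omega_k=\alpha(1-\alpha)^{K-1-k}$ and $\|X\|_*^2=\sum_{k<K}\omega_k\mathbb E\|X^k\|_n^2$. Averaging the update and taking expectations gives exactly

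$$\mathbb E\bar x^K=-\tfrac1{16}\|X\|_*^2.$$

Run the instance of Step 1 on the same permutations. Since $|\psi(x)|\le|x|/8$ on $[-2,2]$,

$$\|X^k-Y^k\|_n\le\frac\alpha8\sum_{p=1}^k(1-\alpha)^{p-1}\|X^{k-p}\|_n.$$

Delaying a sequence by $p$ steps multiplies its $\|\cdot\|_*$ norm by at most $(1-\alpha)^{-p/2}$. Also, $\alpha\sum_{p\ge1}(1-\alpha)^{p/2-1}\le3$. Hence $\|Y\|_*\le2\|X\|_*$, and (10) yields

$$|\mathbb E\bar x^K|\gtrsim\alpha^2\sum_{k<K}\omega_kG_k(\alpha). \tag{11}$$

Let $R(s,k)$ count the rounds among steps $s,\dots,k-1$. Then $\|\Psi_{k,s}\|_F^2=\sum_{l\ge2}(1-\gamma_l)^{R(s,k)}$. Keep only pairs $s<k$ among the last $q=\lfloor1/\alpha\rfloor$ indices below $K$. For these pairs, $\omega_k(1-\alpha)^{2(k-1-s)}\ge\alpha/64$.

Fix $l$ and classify these indices by the value of $\lfloor2\gamma_lR(0,k)\rfloor$. There are at most $1+2R\gamma_l$ classes. Within a class, Bernoulli's inequality gives $(1-\gamma_l)^{R(s,k)}\ge\frac12$. By Cauchy–Schwarz, at least $\frac12\big(q^2/(1+2R\gamma_l)-q\big)$ pairs lie in a common class. Summing over $l$ gives

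$$\sum_{k<K}\omega_kG_k(\alpha)\ge\frac{\alpha q}{256}\Big(\frac{q\vartheta}2-1\Big)\gtrsim\frac\vartheta\alpha,$$

where we used $q\ge1/(2\alpha)$ and $\vartheta\ge8\alpha$. By (11), $|\mathbb E\bar x^K|\gtrsim\alpha\vartheta\ge\vartheta/K$. ∎

### 3.5. Proof of Theorem 4

We hide a small perturbation near the minimizer, in a region that no group has enough samples to locate. Noise plays a related role in the intermittent-communication lower bounds of [20].

Fix a smooth function $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[1,\infty)$. Put $\varphi(x)=c\,x_1\chi(\|x\|^2)$. For a small absolute constant $c\le\frac12$, its Hessian has norm at most $\frac12$ and is $1$-Lipschitz, in every dimension.

Let $Q=bK$, $v=1/(16d)$ and $\beta=1/(32\sqrt Q)$. Draw $\theta\sim\mathcal N(0,(v/Q)I)$. Given $\theta$, draw $z_1,\dots,z_N$ independently from $\mathcal N(\theta,vI)$, and let $\bar z$ be their mean. Set $x^0=0$ and

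$$f_j^\pm(x)=\tfrac12\|x-z_j\|^2\pm\beta^{2+\nu}\varphi\big((x-\bar z)/\beta\big).$$

These Hessians have spectrum in $[\frac12,\frac32]$. Between $x$ and $y$, they change by at most $\beta^\nu\min\{1,\|x-y\|/\beta\}\le\|x-y\|^\nu$. The minimizers are

$$x_\pm^*=\bar z\mp c\beta^{1+\nu}e_1,$$

where $e_1$ is the first coordinate vector, and $\nabla f_j^\pm(x_\pm^*)=\bar z-z_j$. So both problems are in $\mathcal P_\nu$ when all $\|z_j\|\le\frac12$. By the Chernoff bound for $\chi_d^2$, this fails with probability at most $N(2/e)^{d/2}$.

Fix the seed and run the algorithm on the unperturbed losses $\frac12\|x-z_j\|^2$. Before any query, the querying group knows at most $Q$ of the $z_j$. Its adaptive choices depend only on its earlier answers. Its posterior for $\theta$ is therefore an isotropic Gaussian with coordinate variance at least $v/(2Q)$.

At least half of the samples are unseen by this group. Hence its posterior for $\bar z$ is an isotropic Gaussian with coordinate variance at least $v/(8Q)$. Among balls of a given radius, the centered one has the largest Gaussian mass. The query thus lies within distance $\beta$ of $\bar z$ with probability at most

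$$\mathbb P(\chi_d^2\le d/8)\le2^{-d/2}.$$

There are $nK\le N^2$ queries in total. For large enough $c_1$, with probability at least $\frac12$, both problems are in $\mathcal P_\nu$ and no query enters this ball. On that event, induction over the queries shows that the runs on $f^+$ and $f^-$ equal the unperturbed run. They return the same $\hat x$, and

$$\tfrac12\|\hat x-x_+^*\|^2+\tfrac12\|\hat x-x_-^*\|^2\ge c^2\beta^{2+2\nu}\gtrsim Q^{-1-\nu}.$$

Averaging over the samples, the sign and the seed gives a problem in $\mathcal P_\nu$ with the claimed error. ∎

### 3.6. Proof of Theorem 5

Define $\Xi^s$ as in Lemma 3.1 with $z^s=\bar x^s$. Then

$$(I-J)X^k=-\alpha\sum_{s<k}\Psi_{k,s}(\Xi^s+P^s),$$

where $P^s$ has rows $\nabla f_{j(i,s)}(x_i^s)-\nabla f_{j(i,s)}(\bar x^s)$, so $\|P^s\|_n\le L\delta_s$. Lemma 3.1 gives

$$\max_k\|\delta_k\|_{L^4}\le\mathcal O(\sqrt{V_0})+\alpha L\tau\max_k\|\delta_k\|_{L^4}.$$

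Since $\alpha L\tau\le\frac12$, we get $\|\delta_k\|_{L^4}\lesssim\sqrt{V_0}$ for all $k$.

Fix an epoch and number its steps from zero. Let $x$ be the average iterate at its start, and let $\mathbb E_t$ denote expectation given the earlier epochs. Restart (2) from $x$ on the same batches. By Lemma 2.1, $e^k=\bar x^k-y^k$ satisfies

$$e^k=-\alpha\sum_{s<k}(M_s+r_s+p_s),\qquad\|p_s\|\le L\|e^s\|,$$

where $p_s=\nabla f_{B_s}(\bar x^s)-\nabla f_{B_s}(y^s)$.

Put $a=L\sqrt{V_0/N}$ and $a'=\rho V_0^{(1+\nu)/2}$. The $M_s$ are orthogonal, so $\|\frac1m\sum_{s<k}M_s\|_{L^2}\lesssim a$. Also, $\|r_s\|_{L^2}\lesssim a'$. As $\eta L\le\frac12$, it follows that $\max_{k\le m}\|e^k\|_{L^2}\lesssim\eta(a+a')$.

Let $h'=-e^m/\eta$. Since $\mathbb E_tM_s=0$,

$$\|h'\|_{L^2}\lesssim a+a',\qquad\|\mathbb E_th'\|_{L^2}\lesssim a'+\eta La.$$

Write $\mathcal D_t$ for $\mathcal D$ computed with $\mathbb E_t$. These two bounds give

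$$\mathbb E\,\mathcal D_t(h')\lesssim\eta La^2+a'^2=\frac{\alpha L^3}nV_0+\rho^2V_0^{1+\nu}.$$

The epoch ends at $x-\eta(\nabla f(x)+h+h')$, with $h$ as in Lemma 3.2. Apply (8) conditionally and use $\mathcal D_t(h+h')\le2\mathcal D_t(h)+2\mathcal D_t(h')$. For small enough $c_0$,

$$\mathbb Ef(\bar x^{(t+1)m})\le\mathbb Ef(\bar x^{tm})-\frac\eta4\mathbb E\|\nabla f(\bar x^{tm})\|^2+\mathcal O(\eta)\Big(F+\frac{\alpha L^3}nV_0+\rho^2V_0^{1+\nu}\Big).$$

Summing over $t<T$ and dividing by $\eta T=\alpha K$ completes the proof. ∎

## 4. CONCLUSION

Under global reshuffling, disagreement between agents has no first-order effect on the mean of the average update. For strongly convex components with Lipschitz Hessians, this yields the trade-off between error and communication for constant step-sizes on every symmetric network, up to logarithms. For nonconvex components with bounded gradient deviations, it removes a connected network from the leading term.

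The results concern the average iterate, and they require either the samples or the models to be reassigned at random. They do not cover fixed datasets on a fixed sparse graph. We have not optimized the dependence on $\kappa$, and we prove no lower bound in the nonconvex case. A natural next question is how much of the benefit survives when only a fraction of the data changes hands in each epoch.
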